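# Minimum Pilot Energy for Single-Path Beam Tracking in Mobile mmWave: One-bit Feedback Suffices with Large Arrays

Claude

*Autonomous unpublished manuscript*

**ABSTRACT** We study the pilot energy needed to keep two beams aligned on a noisy single-path link whose angles change between frames. Policies may use any beamformers, pilot powers and feedback, with no limit on array sizes or on the number of pilots. For a known path gain and any mobility law with a density, we find the exact minimum energy in the limit of high beamforming gain and vanishing outage. It is approached by exponential weights with one feedback bit per pilot. For arbitrary trajectories, tracking costs at most $4\pi$ times the sum of the squared angular steps, and this coefficient is optimal. For a Gaussian random walk with small, comparable step deviations $\sigma_1,\sigma_2$, the long-run energy per frame at high gain and outage $\varepsilon$ lies asymptotically between $5.76\pi$ and $6\pi$ times $(1-\varepsilon)\sigma_1\sigma_2$. This locates a critical SNR for tracking within 0.18 dB, whatever the ratio of step size to beamwidth. The first result extends to unknown i.i.d. path gains bounded away from zero.

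**INDEX TERMS** beam tracking, exponential weights, mobile mmWave, one-bit feedback, optimal search

## I. INTRODUCTION

A millimeter wave (mmWave) link reaches its target signal-to-noise ratio (SNR) only when both ends point narrow beams along a propagation path. As the user moves, the path must be found repeatedly from noisy pilots, and every pilot costs energy.

Chafaa, Belmega and Debbah [1] proposed to track the path with exponential weights and one feedback bit. Their policies penalize a beam after a NACK and favour the neighbours of a successful beam. They leave open how large the neighbourhood should be and how much a mobility model could help. Since their feedback is noiseless and their benchmark is a fixed beam, a more basic question also remains: *how far is a simple one-bit tracker from the best possible tracker?* A competitor could use wide beams, difference patterns, power control and unlimited feedback, and could carry a full posterior between frames. We answer this question in terms of pilot energy.

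### A. EXISTING WORK

For a static path, Chiu, Ronquillo and Javidi [2] bound the search time of posterior matching on a hierarchical codebook. Hussain and Michelusi [3] optimize energy within a sectored-beam model. Adaptive sensing theory [4], [5] gives, up to a constant factor, the energy needed to locate one nonzero coordinate with arbitrary linear measurements.

For a moving path, Zhang, Guo and Fan [6] observe that their Kalman tracker fails beyond a critical mobility, which they do not determine analytically. Ronquillo and Javidi [7] evaluate posterior matching by simulation, with random angular steps and a known path gain. Resolution limits are available for targets of constant velocity [8], [9]. Recent work treats transitions in Bayesian inference of a diffusing target [10] and stationary policies for joint tracking and communication [11]. We know of no earlier result that identifies the tracking energy optimized over all beamformers.

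Several of our tools are classical. The functional $C$ below is the mean effort of Koopman's search for a stationary target, and its Gaussian value is known [12], [13]. That theory assumes a detection law, whereas we derive it from the signal model. Scanning cells with sequential tests goes back to Posner [14] and Zigangirov [15]. Comparison with a noise-only experiment is standard in adaptive sensing [16]. Our level-set argument follows Talenti [17], and the resulting inequality is analogous to Stam's inequality for entropy power [18].

### B. OUR CONTRIBUTIONS

All results concern a single path. The first three assume a known path gain.

- For every mobility law with a density, we determine the minimum energy at high gain and vanishing outage. A one-bit policy with narrow sector beams approaches it (Theorem 1).
- For arbitrary trajectories, we show that weighting neighbours by the inverse fourth power of their distance gives the optimal worst-case coefficient $4\pi$ (Theorem 2).
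- For Gaussian mobility, we determine the asymptotic energy–outage tradeoff within 0.18 dB. This includes users who stay inside one beam for many frames (Theorem 3).
- We extend the first result to unknown i.i.d. gains bounded away from zero, including an unknown carrier phase (Theorem 4).

The lower bounds hold for all array sizes. The upper bounds use large arrays and many weak pilots per frame, with instantaneous, error-free feedback.

## II. SYSTEM MODEL

**Channel model.** Both nodes have uniform linear arrays with half-wavelength spacing. In frame $t=1,\dots,\mathcal T$, the departure and arrival angles are constant and define the state
$$X_t=\tfrac12(\sin\phi_t,\sin\theta_t)\in\mathbb T^2=(\mathbb R/\mathbb Z)^2 .$$
The channel is $\mathbf H_t=\alpha_t\mathbf a_R(X_{t,2})\mathbf a_T(X_{t,1})^\dagger$. The steering vectors have entries $e^{2\pi i n x}$, where the integer $n$ indexes antennas from the array centre. We take $\alpha_t=1$, as in [7], except in Section VI.

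**Beamformers.** Unit vectors $\mathbf f$ and $\mathbf w$ produce the pattern $b(x)=\mathbf w^\dagger\mathbf a_R(x_2)\,\mathbf a_T(x_1)^\dagger\mathbf f$. By Parseval's identity,
$$\int_{\mathbb T^2}|b(x)|^2dx=1. \tag{1}$$
Our lower bounds use no other property of the arrays.

**User mobility.** The trajectory does not depend on the policy or the noise. When it has a joint density, $p_t$ denotes the conditional density of $X_t$ given $X_1,\dots,X_{t-1}$. We write $d$ for distance on $\mathbb T^2$.

**Received signal.** A pilot of energy $P$ gives one observation
$$y=\alpha_t\sqrt P\,b(X_t)+n,\qquad n\sim\mathcal{CN}(0,1), \tag{2}$$
with independent noise. Thus $P$ is the SNR that the pilot would have between single antennas. Any transmission used for tracking counts as a pilot.

## III. PROBLEM FORMULATION

### A. POLICIES AND PERFORMANCE METRIC

In each frame, a policy sends pilots and then selects a data pattern $b_t^*$. Every choice may be randomized and may depend on all earlier observations. The number of pilots has a finite bound, which the policy chooses freely.

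Let $\mathcal E_t$ be the pilot energy of frame $t$. The frame is in *outage* if $|b_t^*(X_t)|^2<G$, where $G$ is the required beamforming gain. For $0<\varepsilon<1$, define
$$\mathcal E^*(G,\varepsilon)=\inf\Big\{\sum_{t}\mathbb E\,\mathcal E_t:\ \frac1{\mathcal T}\sum_t\Pr[\text{outage in frame }t]\le\varepsilon\Big\}.$$
The infimum is over all array sizes and all policies.

### B. THE SEARCH COST OF A DENSITY

For a nonnegative integrable function $p$ on $\mathbb T^2$, set
$$Q_p(B)=\inf_{\tau\ge0,\ \int\tau\le B}\int p(x)e^{-\tau(x)}dx,\qquad C(p)=\int_0^\infty Q_p(B)\,dB. \tag{3}$$
Both are homogeneous of degree one in $p$. Lemma 1 gives the explicit form
$$C(p)=\frac12\int_0^\infty\frac{m(\ell)^2}{\ell^2}\,d\ell,\qquad m(\ell)=\int\min\{p(x),\ell\}\,dx. \tag{4}$$
For the uniform density on a set, $C$ is the area of that set.

## IV. PROPOSED BEAM-ALIGNMENT POLICIES

### A. ONE-BIT EXPONENTIAL WEIGHTS

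Divide $\mathbb T^2$ into $A^2$ equal square sectors. The ideal pattern of a sector equals $A$ inside it and zero outside. Arrays of $M$ antennas approximate its two factors by normalized partial Fourier sums.

In each frame, both nodes run the following search. They can keep identical weights because the updates depend only on the feedback bits.

> **EW-Search**
>
> **Parameters:** positive sector weights $\omega$, step $\eta\in(0,1]$, $s=\eta^4/8$, pilot cap $N$.
>
> 1. Start a *visit* to a sector of largest weight, using a fixed tie rule. Set $Z=0$.
> 2. Send a pilot of energy $s/A^2$. The receiver adds $2\sqrt s\,\mathrm{Re}\,y-s$ to $Z$. It returns ACK if $Z>-\eta$ and NACK otherwise.
> 3. On NACK, multiply this sector's weight by $e^{-\eta}$ and go to 1. On ACK, go to 2.
>
> Stop after $\lceil A/s\rceil$ consecutive ACKs, or after $N$ pilots. Select the current sector for data.

When the mobility law is known, the initial weights are the predicted sector probabilities plus a small constant.

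**Theorem 1** *Suppose the path gain is known and the trajectory has a known joint density. Then*
$$\sum_{t=1}^{\mathcal T}\mathbb E\,C(p_t)-2\mathcal T\Big(\varepsilon+\frac1G\Big)\ \le\ \mathcal E^*(G,\varepsilon)\ \le\ \sum_{t=1}^{\mathcal T}\mathbb E\,C(p_t).$$
*EW-Search achieves the upper bound up to an arbitrarily small excess.*

At high gain and vanishing outage, neither wide beams nor richer feedback saves energy. Acquisition from a uniform prior costs exactly one unit in this limit. The theorem needs no Markov or stationarity assumption.

### B. NEIGHBOUR-AIDED TRACKING OF ARBITRARY TRAJECTORIES

Without a mobility model, shift the sector grid by a uniform random offset known to both nodes, and use equal weights in the first frame. In later frames, give the sector centred at $x$ the weight
$$\omega(x)=\big(\pi d(x,\hat x)^2+\beta\big)^{-2}, \tag{5}$$
where $\hat x$ is the centre of the last selected sector and $\beta>0$ is small.

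**Theorem 2** *Suppose the path gain is known, and write $V=\sum_{t=2}^{\mathcal T}d(x_t,x_{t-1})^2$.*

*(a) For every $\mathcal T,G,\varepsilon$ and $\zeta>0$, EW-Search with weights (5) can be tuned so that, on every fixed trajectory, its average outage is at most $\varepsilon$ and its mean energy is at most $1+4\pi V+\zeta$.*

*(b) For every $c<4\pi$ and $K<\infty$, there are $\mathcal T,G,\varepsilon$ for which no policy has average outage at most $\varepsilon$ and mean energy at most $K+cV$ on every trajectory. This remains true under any fixed positive bound on the step length.*

The optimal coefficient is thus achieved without knowing the user's speed and without choosing a neighbourhood size.

### C. THE CRITICAL SNR UNDER GAUSSIAN MOBILITY

For steps of size $\sigma$, Theorem 1 is sharp only when $\varepsilon$ and $1/G$ are much smaller than $\sigma^2$. A slow user may instead stay inside one beam for many frames. A tracker can then accumulate weak measurements, skip frames or tolerate outages. The next result limits the benefit of all these options.

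**Theorem 3** *Suppose the path gain is known, $X_1$ is uniform, and the steps are independent $\mathcal N(0,\mathrm{diag}(\sigma_1^2,\sigma_2^2))$ vectors modulo one. Put*
$$\sigma^2=\sigma_1\sigma_2,\qquad \ell_*=\pi\max\Big\{\frac{\sigma_1}{\sigma_2},\frac{\sigma_2}{\sigma_1}\Big\},\qquad L=\min\Big\{\sqrt G,\frac1\sigma\Big\}.$$
*If $L>\ell_*$ and $\Delta=11/\sqrt L+19/\ln(L/\ell_*)$, then*
$$5.76\,\pi\sigma^2(1-\varepsilon-\Delta)\ \le\ \frac{\mathcal E^*(G,\varepsilon)}{\mathcal T}\ \le\ 6\pi\sigma^2(1-\varepsilon)+\frac1{\mathcal T}.$$

Let $G\to\infty$ and $\sigma\to0$ at any relative rate, with $\ell_*$ bounded and $\mathcal T\sigma^2\to\infty$. With mean energy $\gamma\sigma^2$ per frame, the least outage lies asymptotically between
$$\Big(1-\frac{\gamma}{5.76\pi}\Big)_+\quad\text{and}\quad\Big(1-\frac{\gamma}{6\pi}\Big)_+ .$$
For $\gamma<5.76\pi$, no number of antennas or feedback bits makes the outage vanish. For $\gamma>6\pi$, one bit per pilot does. The gap is below 0.18 dB. This comparison is asymptotic, since $\Delta$ decays only logarithmically.

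The proof uses $C$ as a potential. A pilot of energy $P$ lowers the expected search cost of the posterior by at most $P$. Motion raises that cost at a nearly fixed minimum rate while the beams are aligned.

## V. NUMERICAL EXAMPLES

The table gives the energy per frame after acquisition, evaluated from the formulas above.

| Step law | Known law (Theorem 1) | Guarantee without the law (Theorem 2) | Gap |
|---|---|---|---|
| $\mathcal N(0,\sigma^2I)$, $\sigma\to0$ | $6\pi\sigma^2$ | $8\pi\sigma^2$ | 1.25 dB |
| Uniform on a disc of radius $v\le1/2$ | $\pi v^2$ | $2\pi v^2$ | 3.01 dB |

Steps of one degree near broadside give $\sigma\approx0.0087$, and $6\pi\sigma^2$ is then about $-28.4$ dB.

As an angular analogue of the bounded-acceleration model in [1], let the second differences of $X_t$ be independent and uniform on $[-a,a]^2$, with $a\le1/2$. From the third frame on, Theorem 1 gives a cost of $4a^2$ per frame, whatever the speed.

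## VI. EXTENSION TO UNKNOWN PATH GAINS

Now let the gains $\alpha_t$ be unobserved, independent of the trajectory, and i.i.d. with a known law $F$.

Observing one beam amounts to observing $Y_u=\alpha u+W_u$, where $W$ is complex Brownian motion with $W_u\sim\mathcal{CN}(0,u)$. Write $\Pr_F$ when $\alpha\sim F$ and $\Pr_0$ when $\alpha=0$. A randomized stopping time $\nu$ specifies when to abandon the beam. Define
$$\mu(\tau)=\inf\{\Pr\nolimits_F[\nu<\infty]:\ \mathbb E_0\nu\le\tau\}.$$
Define $Q_p^F$ and $C_F$ by (3), with $\mu(\tau)$ replacing $e^{-\tau}$.

**Theorem 4** *Suppose $|\alpha_t|\ge\alpha_0>0$ and the trajectory has a known joint density. Then*
$$\lim_{G\to\infty,\ \varepsilon\to0}\mathcal E^*(G,\varepsilon)=\sum_{t=1}^{\mathcal T}\mathbb E\,C_F(p_t)<\infty .$$
*The limit is approached with sector beams, one feedback bit per pilot and a common random seed.*

The optimization over all beamformers therefore reduces to a stopping problem for a single beam.

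## VII. CONCLUSIONS

On a single-path link with large arrays, one-bit search over narrow sectors approaches the least energy needed for reliable high-gain tracking. With a known gain, the same search has the optimal worst-case coefficient and is asymptotically within 0.18 dB of the Gaussian energy–outage tradeoff. We have not closed that last gap. Multipath channels and limits on the number of feedback rounds also remain open.

## VIII. APPENDIX

### PROOF OF THEOREM 1

Let $h(r)=r$ for $r\le1$ and $h(r)=1+\ln r$ for $r\ge1$. This function is concave, and $h(r)=\mathbb E(U+\ln r)_+$ for a unit exponential variable $U$. Put
$$g_\omega(x)=\int h\big(\omega(x')/\omega(x)\big)\,dx' .$$

**Lemma 1** *Let $a(\ell)$ be the area of $\{p>\ell\}$. Then (4) holds, and*
$$C(p)=\int_0^\infty m(\ell)a(\ell)\frac{d\ell}{\ell}=\int_{\{p>0\}}p\,g_p . \tag{6}$$
*Moreover, $0\le C(p)\le\int p$, and $C$ is uniformly continuous on bounded subsets of $L^1$.*

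*Proof.* The function $\tau=(\ln(p/\ell))_+$ minimizes $pe^{-\tau}+\ell\tau$ pointwise. Hence $Q_p(\Phi(\ell))=m(\ell)$, where $\Phi(\ell)=\int(\ln(p/\ell))_+$. Since $\Phi'=-a/\ell$ almost everywhere, the first equality in (6) follows.

The second follows from Fubini's theorem and $\int_0^v\min\{u,\ell\}\,d\ell/\ell=u\,h(v/u)$. Integration by parts gives (4), because $m'=a$ and $m\le\min\{\ell,\int p\}$. The remaining claims follow from $Q_p(B)\le e^{-B}\int p$ and $|Q_p-Q_{p'}|\le\|p-p'\|_1$. ∎

**Lemma 2** *Suppose $X_t$ has density $p$ given the information available at the start of frame $t$. Let $p^+$ be its posterior after the pilots. Conditionally on that information,*
$$\mathbb E\,\mathcal E_t\ge C(p)-\mathbb E\,C(p^+),\qquad \mathbb E\,C(p^+)\le\frac2G+2\Pr[\text{outage}].$$

*Proof.* Consider one pilot with energy $P$ and pattern $b$. Let $\mathbb E_0$ denote expectation when $y$ is pure noise, and let $\Lambda_y(x)$ be the likelihood ratio of state $x$ against pure noise. Then $\mathbb E_0\ln\Lambda_y(x)=-P|b(x)|^2$.

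Let $\tau_y$ attain $Q_{p\Lambda_y}(B)$. Homogeneity, Jensen's inequality and (1) give
$$\mathbb E\,Q_{\text{posterior}}(B)=\mathbb E_0\int p\,\Lambda_ye^{-\tau_y}\ge\int p\,e^{-P|b|^2-\mathbb E_0\tau_y}\ge Q_p(B+P).$$
Integrating over $B$ and using $Q_p\le1$ yields $\mathbb E\,C(\text{posterior})\ge C(p)-P$. Apply this conditionally to each pilot and sum to obtain the first claim.

By (1), the set $S=\{|b_t^*|^2\ge G\}$ has area at most $1/G$. The allocation $\tau=\frac B2(1+G\mathbf 1_S)$ shows that
$$Q_{p^+}(B)\le e^{-BG/2}+p^+(S^c)e^{-B/2}.$$
Integrate over $B$ and take expectations. ∎

**Lemma 3** *Fix $\eta\in(0,1]$, $\delta>0$ and $R<\infty$. For every large $A$ there is a cap $N$ such that the following holds for every $r>0$ and all large $M$. Suppose $g_\omega\le R$ everywhere and the state $x$ is at distance at least $r$ from the sector edges. Then EW-Search has mean energy at most $e^{2\eta}g_\omega(x)+\delta$. With probability at least $1-\delta$, it selects the sector of $x$, whose gain at $x$ is at least $A^2/2$.*

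*Proof.* First use ideal patterns and no cap. Generate all visits independently in advance. To bound the energy, treat a stop at a wrong sector as a NACK, which only prolongs the search.

At the true sector $i$, the increments of $Z$ are $\mathcal N(s,2s)$, so $e^{-Z}$ is a martingale. A visit therefore ends in a NACK with probability at most $e^{-\eta}$. If $J$ counts these failed visits, then $\eta J$ is stochastically dominated by $U$. The mean energy spent at sector $i$ is $O_\eta(1/A)$.

A wrong sector $j$ receives at most $(J+1+\eta^{-1}\ln(\omega_j/\omega_i))_+$ visits. This bound is independent of the observations at $j$. Its mean is at most
$$\eta^{-1}h(e^\eta\omega_j/\omega_i)\le\eta^{-1}e^\eta h(\omega_j/\omega_i).$$
During such a visit, $-Z$ has $\mathcal N(s,2s)$ increments. A Gaussian has decreasing mean residual life, so the mean overshoot over $\eta$ is at most $s+\sqrt{2s}\le\eta^2$. By Wald's identity, the visit has mean energy at most $\eta e^\eta/A^2$. Summing over $j$ gives at most $e^{2\eta}g_\omega(x)$.

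At a wrong sector, $k$ increments give $\mathbb E\,e^{Z/2}=e^{-ks/4}$. A visit thus ends in a false stop with probability at most $e^{\eta/2-A/4}$. The mean number of wrong visits is at most $A^2e^\eta R/\eta$, so the error probability tends to zero as $A\to\infty$.

For fixed $A$, the mean number of pilots is bounded uniformly in $x$ and $\omega$. A large cap $N$ is therefore reached with uniformly small probability.

Finally, partial Fourier sums of an interval indicator converge in $L^2$, and uniformly away from its endpoints. With at most $N$ pilots, the law of the search converges in total variation to the ideal law as $M\to\infty$, uniformly in $\omega$ and the allowed $x$. The energy is bounded, so its mean converges too. ∎

For the lower bound in Theorem 1, reveal $X_1,\dots,X_{t-1}$ at the start of frame $t$. The prior is then $p_t$. Apply Lemma 2 and sum over $t$.

For the upper bound, let $\bar p_t$ be the conditional law of the sector of $X_t$ given the earlier sectors, viewed as a piecewise constant density. Sector averages of the joint densities converge in $L^1$, so $\mathbb E\|\bar p_t-p_t\|_1\to0$ as $A\to\infty$.

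Use $\omega=\bar p_t+\beta$, computed from the previously selected sectors. Take $\bar p_t=1$ on histories of probability zero. By Jensen's inequality, $g_\omega\le R=h(1+1/\beta)$ for every history. With the correct history, (6) gives
$$\mathbb E\,g_\omega(X_t)\le\mathbb E\,C(\bar p_t+\beta).$$
By Lemma 3, earlier mistakes add at most $\mathcal T\delta(e^2R+\delta)$ to the mean energy of a frame. Trajectories passing within $r$ of an edge have vanishing probability as $r\to0$, and the cap bounds their energy.

Choose $\beta$ and $\eta$ small, then $\delta$ small, then $A\ge\sqrt{2G}$ large, then $r$ small and $M$ large. Continuity of $C$ completes the proof. ∎

### PROOF OF THEOREM 2

(a) Equal weights give $g_\omega=1$. For the continuous weight function (5), put $v=\pi d(x,\hat x)^2+\beta$. Enlarging the domain of integration to the plane gives
$$g_\omega(x)\le\int_0^\infty h(v^2/u^2)\,du=v\int_0^1(1-2\ln u)\,du+v\int_1^\infty u^{-2}du=4v .$$
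Sampling the weights at sector centres changes this bound by $o(1)$, uniformly as $A\to\infty$. In particular, $g_\omega$ is uniformly bounded.

After a correct selection, $d(\hat x,x_{t-1})\le1/A$. Because of the random offset, a fixed trajectory comes within $r$ of an edge with probability at most $4Ar\mathcal T$. Apply Lemma 3 and choose the parameters in the same order as above.

(b) Take $0<a_0<a_1\le1/2$, with $a_1$ small enough to respect the step bound. Let $q(x)=\max\{\pi|x|^2,a_0\}^{-2}$ on $\{\pi|x|^2\le a_1\}$, and let $q=0$ elsewhere. For $a_0<a<a_1$, the level $\ell=a^{-2}$ has superlevel area $a$ and $m(\ell)=2/a-1/a_1$. By (6) and direct integration,
$$C(q)\ge4\ln\frac{a_1}{a_0}-2,\qquad \pi\int|x|^2q=\frac12+\ln\frac{a_1}{a_0}.$$
For small $a_0$, the density $p=q/\int q$ therefore satisfies $C(p)>c\int|x|^2p$.

Average the proposed guarantee over a random walk with uniform start and step density $p$. For large $G$ and $\mathcal T$ and small $\varepsilon$, this contradicts Theorem 1. ∎

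### PROOF OF THEOREM 3

Stretch the two coordinates by $\sigma/\sigma_1$ and $\sigma/\sigma_2$. This preserves areas and $C$. One step is now the heat flow $\partial_u\rho_u=\frac12\nabla^2\rho_u$, run for time $\sigma^2$.

We use the isoperimetric theorem for flat tori [19]: if the shortest closed geodesic has length $\lambda$, every region of area $a\le\lambda^2/\pi$ has squared perimeter at least $4\pi a$. Here $\lambda^2/\pi=1/\ell_*$.

**Lemma 4** *Let $\rho_u$ be the heat flow of a probability density, and let $m_u$ be its function from (4). For $u>0$,*
$$\frac{d}{du}C(\rho_u)\ge5.76\pi\Big(1-m_u(L)-\frac{19}{\ln(L/\ell_*)}\Big).$$

*Proof.* Drop the subscript $u$. The density $\rho$ is positive and real analytic. Symmetrizing (6) gives $C(\rho)=\iint\kappa(\rho(x),\rho(x'))\,dx\,dx'$, where
$$\kappa(v,v')=\min\{v,v'\}\big(1+\tfrac12|\ln(v/v')|\big).$$
This kernel is continuously differentiable, and $\partial_v^2\kappa=-\min\{v,v'\}/(2v^2)$. Differentiation and integration by parts give
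$$D:=\frac d{du}C(\rho)=\frac12\int m(\rho)\frac{|\nabla\rho|^2}{\rho^2}\ge0 .$$
If $\max\rho\le L$, then $m(L)=1$ and we are done.

Otherwise $\rho$ is nonconstant, so its critical set has measure zero. By the coarea formula, $a(\ell)$ is absolutely continuous and $-a'(\ell)=\int_{\{\rho=\ell\}}|\nabla\rho|^{-1}$ almost everywhere. Also $a(\ell)\le1/\ell$. For almost every $\ell\in(\ell_*,\max\rho)$, Cauchy–Schwarz and isoperimetry give
$$\int_{\{\rho=\ell\}}|\nabla\rho|\ge\frac{4\pi a(\ell)}{-a'(\ell)} .$$
Put $n=\ell a$ and $k=-\ell^2a'$. Then $0\le n\le m$, $\ell m'=n$ and $\ell n'=n-k$. For every $\ell_0\in[\ell_*,L]$, the coarea formula yields
$$D\ge2\pi\int_{\ell_0}^{\max\rho}\frac{mn}{k}\,\frac{d\ell}{\ell}. \tag{7}$$

We bound the integrand below by a derivative. Define
$$H(m,n)=2.88\,m+\frac{1.04\,n^2}{m-0.98\,n},\qquad z=\frac n{m-0.98\,n}\in[0,50].$$
Its partial derivatives satisfy
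$$H_n=1.04(2z+0.98z^2),\qquad H_m+H_n=2.88+2.08z-0.0208z^2 .$$
For $n>0$ we have $m/n=(1+0.98z)/z$, so
$$\frac{4m}{n}H_n-(H_m+H_n)^2=0.0256+0.2496z-0.211328z^2+0.086528z^3-0.00043264z^4 .$$
These coefficients are exact. On $[0,50]$, the right side is at least $z(0.24-0.22z+0.06z^2)$. This is nonnegative because the quadratic has negative discriminant. Consequently,
$$\ell\frac{dH}{d\ell}=n(H_m+H_n)-kH_n\le2\sqrt{mnH_n}-kH_n\le\frac{mn}k .$$

At $\ell=\max\rho$ we have $H=H(1,0)=2.88$, and everywhere $H\le2.88m+52n$. Hence (7) gives
$$D\ge2\pi\big[2.88(1-m(\ell_0))-52\,n(\ell_0)\big].$$
Since $\int_0^\infty n\,d\ell/\ell=1$, some $\ell_0\in[\ell_*,L]$ satisfies $n(\ell_0)\le1/\ln(L/\ell_*)$. The lemma follows from $m(\ell_0)\le m(L)$ and $52/2.88<19$. ∎

We next show that every set $S$ of area at most $1/G$ satisfies
$$C(\rho_{\sigma^2})-C(\rho_0)\ge5.76\pi\sigma^2\big(\rho_0(S)-\Delta\big). \tag{8}$$
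The function $m_u(\ell)$ is nondecreasing in $\ell$ and, by Jensen's inequality, in $u$.

Suppose first that $m_{\sigma^2}(L)\ge m_0(2L)+9/\sqrt L$. The levels $\ell\in[L,2L]$ in (4) then contribute an increase of at least $81/(4L^2)\ge20\sigma^2$. All other levels contribute nonnegatively, so (8) holds.

Otherwise, for all $u\le\sigma^2$,
$$m_u(L)\le1-\rho_0(S)+\frac{2L}G+\frac9{\sqrt L}\le1-\rho_0(S)+\frac{11}{\sqrt L}.$$
Integrating Lemma 4 over $u$ proves (8) in this case too.

Now let $\rho_t^-$ and $\rho_t^+$ be the densities of $X_t$ given the policy's information before and after the pilots of frame $t$. Let $\rho_{\mathcal T+1}^-$ be the prediction for one further step. Since $C(\rho_1^-)=1\ge C(\rho_{\mathcal T+1}^-)$, Lemma 2 gives
$$\sum_t\mathbb E\,\mathcal E_t\ge\sum_t\mathbb E\big[C(\rho_t^-)-C(\rho_t^+)\big]\ge\sum_t\mathbb E\big[C(\rho_{t+1}^-)-C(\rho_t^+)\big].$$
Apply (8) with $\rho_0=\rho_t^+$ and $S=\{|b_t^*|^2\ge G\}$. The mean of $\rho_t^+(S)$ is the probability of no outage in frame $t$. This proves the lower bound.

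For the upper bound, consider the planar Gaussian at level $\ell=e^{-v}/(2\pi\sigma^2)$. It has $m=(1+v)e^{-v}$ for $v\ge0$ and $m=1$ for $v<0$. The integral in (4) equals
$$\pi\sigma^2\Big(1+\int_0^\infty(1+v)^2e^{-v}dv\Big)=6\pi\sigma^2 .$$
Wrapping onto the torus cannot increase $m$, so $C(p_t)\le6\pi\sigma^2$ for $t\ge2$. Restricting the Gaussian to one period gives the asymptotic equality used in Section V.

Apply Theorem 1, with sufficiently small outage, to the first $\lfloor(1-\varepsilon)\mathcal T\rfloor+1$ frames, and send no pilots afterwards. ∎

### PROOF OF THEOREM 4

Consider abandoning a beam at the first time $kv$, $k=1,2,\dots$, at which $|Y_{kv}|\le\alpha_0kv/2$. With $\theta=\sum_{k\ge1}e^{-\alpha_0^2kv/4}$, this rule has $\Pr_F[\nu<\infty]\le\theta$ and $\mathbb E_0\nu\le v(1+\theta)$. Thus $\mu$ decays exponentially. As in Lemma 1, $C_F$ is bounded and uniformly $L^1$-continuous on densities.

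**Lower bound.** Fix $\delta>0$ and a rule $\nu^\circ$ with $\Pr_F[\nu^\circ<\infty]\le\delta$ and $K=\mathbb E_0\nu^\circ<\infty$. Condition on all earlier states and observations, and fix $B$ and $x$.

We can simulate frame $t$ at state $x$ from $Y$. For a pilot with $c=\sqrt P\,b(x)\ne0$, read the next increment of $Y$ of duration $|c|^2$ and multiply it by $c/|c|^2$. If $c=0$, supply independent noise.

Run the simulation until the policy stops or its next pilot would exceed total energy $B$. If it has stopped with $|b_t^*(x)|^2\ge G$, continue with $\nu^\circ$ on fresh increments. Otherwise abandon the beam.

Under $\Pr_0$, let $\tau(x)$ be the mean duration of the simulation and $q(x)$ the probability of invoking $\nu^\circ$. The simulated observations are then pure noise for every $x$, so (1) gives $\int\tau\le B$ and $\int q\le1/G$. By the definition of $\mu$,
$$\mu\big(\tau(x)+Kq(x)\big)\le\Pr[\mathcal E_t>B\text{ or outage}\mid X_t=x]+\delta .$$
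Averaging over $x$ and the past yields
$$\Pr[\mathcal E_t>B]\ge\mathbb E\,Q^F_{p_t}(B+K/G)-\mathcal T\varepsilon-\delta .$$
Integrate over $B\in[0,B_0]$. Let $G\to\infty$ and $\varepsilon\to0$, then $\delta\to0$, then $B_0\to\infty$.

**Upper bound.** First let the prior $p$ be constant on the cells of a fixed grid. Set
$$\Psi(\ell)=\inf_{B\ge0}\{Q_p^F(B)+\ell B\}=\int\inf_\nu\{p(x)\Pr\nolimits_F[\nu<\infty]+\ell\,\mathbb E_0\nu\}\,dx .$$
Then $\Psi\le1$, and $\Psi(\ell)\to0$ as $\ell\to0$.

Fix $\delta\in(0,1)$ and levels $\ell_k=\ell_0e^{-\eta k}$, $0\le k\le n$. For each value of $p$, choose rules $\nu_0,\dots,\nu_n$ that nearly minimize
$$\sum_k\big(\ell_k^{-1}p\Pr\nolimits_F[\nu_k<\infty]+\mathbb E_0\nu_k\big).$$
We may take them to be increasing in $k$. Indeed, replacing two rules by their minimum and maximum preserves the sum of their means and the sum of their abandonment probabilities. It does not increase the probability that carries the larger coefficient.

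Round each $\nu_k$ up to a multiple of a small $s$ and add $(k+1)s$. With $m_k=\int p\Pr_F[\nu_k<\infty]$ and $\Phi_k=\int\mathbb E_0\nu_k$, we can thus ensure that
$$m_k+\ell_k\Phi_k\le\Psi(\ell_k)+\delta\qquad(0\le k\le n). \tag{9}$$

Refine the grid into $A^2$ sectors with ideal patterns. A pilot of energy $s/A^2$ advances one sector's observation time by $s$. In stage $k$, visit the sectors in a common uniformly random order, continuing each until its time $\nu_k$. The feedback bit says whether to continue. Select a sector as soon as its observation time reaches $\delta A^2$.

The true sector uses energy at most $\delta+o(1)$ as $A\to\infty$. A wrong sector is selected with probability at most $A^2\max\Pr_0[\nu_n\ge\delta A^2]$. This tends to zero because the maximum is over finitely many integrable rules. The search ends without a selection with probability at most $m_n\le\Psi(\ell_n)+\delta$.

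A wrong sector precedes the true one with probability $1/2$. The mean energy spent on wrong sectors in stage $k\ge1$ is therefore at most
$$(\Phi_k-\Phi_{k-1})\frac{m_{k-1}+m_k}2=\int_{\Phi_{k-1}}^{\Phi_k}\tilde m(B)\,dB,$$
where $\tilde m$ linearly interpolates the points $(\Phi_k,m_k)$. Applying (9) at both endpoints shows that, on this interval,
$$\tilde m(B)+\ell_kB\le\Psi(\ell_{k-1})+\delta\le Q_p^F(e^{-\eta}B)+\ell_kB+\delta .$$
Since $\Phi_k\le2/\ell_k$, the total mean energy is at most
$$e^\eta C_F(p)+2/\ell_0+2\delta/\ell_n+\delta+o(1).$$
Choose $\eta$, $1/\ell_0$ and $\ell_n$ small, then $\delta$ small, then $A$ large.

For several frames, fix a grid fine enough that its conditional densities $\bar p_t$ approximate $p_t$, as in Theorem 1. Apply this search to each of the finitely many priors, and send no further pilots after a search that selects nothing. False selections contribute vanishing outage and energy as $A\to\infty$. The number of pilots is bounded, so Fourier approximation and dominated convergence transfer the result to finite arrays. ∎

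## REFERENCES

[1] I. Chafaa, E. V. Belmega, and M. Debbah, "One-bit feedback exponential learning for beam alignment in mobile mmWave," *IEEE Access*, 2020.

[2] S.-E. Chiu, N. Ronquillo, and T. Javidi, "Active learning and CSI acquisition for mmWave initial alignment," *IEEE J. Sel. Areas Commun.*, 2019.

[3] M. Hussain and N. Michelusi, "Energy-efficient interactive beam alignment for millimeter-wave networks," *IEEE Trans. Wireless Commun.*, 2019.

[4] E. Arias-Castro, E. J. Candès, and M. A. Davenport, "On the fundamental limits of adaptive sensing," *IEEE Trans. Inf. Theory*, 2013.

[5] M. L. Malloy and R. D. Nowak, "Near-optimal adaptive compressed sensing," *IEEE Trans. Inf. Theory*, 2014.

[6] C. Zhang, D. Guo, and P. Fan, "Tracking angles of departure and arrival in a mobile millimeter wave channel," arXiv:1512.06383.

[7] N. Ronquillo and T. Javidi, "Active and dynamic beam tracking under stochastic mobility," arXiv:2106.11281.

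[8] Y. Kaspi, O. Shayevitz, and T. Javidi, "Searching with measurement dependent noise," *IEEE Trans. Inf. Theory*, 2018.

[9] L. Zhou and A. Hero, "Resolution limits of 20 questions search strategies for moving targets," arXiv:2103.08097.

[10] E. McCulloch and A. Nahum, "Bayesian tracking of a diffusing target in two and three dimensions," arXiv:2609.00144.

[11] M. Bakhshizadeh Mohajer, L. Barletta, A. Dytso, and G. Caire, "Fundamental limits of dynamic tracking and communication: A stationary policy formulation," arXiv:2609.36143.

[12] B. O. Koopman, "The theory of search III: The optimum distribution of searching effort," *Oper. Res.*, 1957.

[13] L. D. Stone, *Theory of Optimal Search*. Academic Press, 1975.

[14] E. C. Posner, "Optimal search procedures," *IEEE Trans. Inf. Theory*, 1963.

[15] K. Sh. Zigangirov, "On a problem in optimal scanning," *Theory Probab. Appl.*, 1966.

[16] R. M. Castro, "Adaptive sensing performance lower bounds for sparse signal detection and support estimation," *Bernoulli*, 2014.

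[17] G. Talenti, "Elliptic equations and rearrangements," *Ann. Scuola Norm. Sup. Pisa*, 1976.

[18] A. J. Stam, "Some inequalities satisfied by the quantities of information of Fisher and Shannon," *Information and Control*, 1959.

[19] H. Howards, M. Hutchings, and F. Morgan, "The isoperimetric problem on surfaces," *Amer. Math. Monthly*, 1999.
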